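# A Short Proof of the Sample Complexity of Robust Policy Learning with a Mismatched Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained in a simulator should still perform well when the real dynamics differ from the simulated ones. Li, Ren, Yan, Su and Zhu (2022) showed that such a policy can be learned from polynomially many samples whenever the admissible perturbations depend on the simulator in a Lipschitz way. We prove their theorem in three short steps, with no Bellman equation, occupancy measure or value-difference identity. The only result we quote is Hoeffding's inequality for coin tosses, and for the original theorem a two-line estimate can replace it. The proof needs a weaker hypothesis and at most a quarter of the samples. A separate argument shows that its rate cannot be improved in general.

## 1 Introduction

When experiments on a real system are costly or dangerous, reinforcement learning is carried out in a simulator. A Robust Markov Decision Process (RMDP) accounts for the simulator's errors by scoring each policy in the worst environment of a prescribed set (Nilim and El Ghaoui 2005; Iyengar 2005). If the simulator is known only through samples, this set must be estimated too.

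Li et al. (2022) analyze the method that estimates the simulator and then solves the estimated robust problem. Their main theorem allows the perturbations at different states to be coupled, so robust dynamic programming does not apply. Their proof follows the adversary. It introduces two best responses and two projections, splits the error into two value gaps, and expands each gap over occupancy measures. The four resulting sums are bounded with an $\ell_1$ concentration inequality.

**Our Contributions.** We prove the same theorem from one observation: *the probability of an episode is a product of transition entries, so it can only decrease when those entries decrease.* Two environments can therefore be compared through their entrywise minimum. This shows at once that the worst-case value is Lipschitz in the simulator, after which only the frequencies of finitely many events need to be controlled.

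The complete proof is in Section 3.3 and depends on nothing that follows it. Its ingredients are classical and are credited in Section 6. Our contribution is to reduce the theorem to them.

## 2 Problem Formulation

We use the model of Li et al. (2022).

### 2.1 Markov Decision Process (MDP)

There are $A$ actions and $S$ states. The states form disjoint layers $\mathcal S_1,\dots,\mathcal S_H$, the largest of which has size $D$. An episode starts at $s_0\in\mathcal S_1$ and ends in a one-point terminal layer $\mathcal S_{H+1}$. A *kernel* $Q$ assigns to each $s\in\mathcal S_h$ and action $a$ a distribution $Q(s,a)=Q(\cdot\mid s,a)$ on $\mathcal S_{h+1}$, called a row. Rewards $r(s,a)\in[0,1]$ are deterministic, and a policy $\pi$ maps states to actions.

Fix $\pi$. For a path $x=(x_1,\dots,x_{H+1})$ with $x_1=s_0$ and $x_h\in\mathcal S_h$, put

$$
w_Q(x)=\prod_{h=1}^H Q\big(x_{h+1}\mid x_h,\pi(x_h)\big),\qquad
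G(x)=\sum_{h=1}^H r\big(x_h,\pi(x_h)\big)\in[0,H].
$$

The value of $\pi$ is its expected return, $V_Q^\pi=\sum_x w_Q(x)G(x)$. We also use the product $w_Q$ for nonnegative arrays whose rows sum to less than one.

The total variation distance between probability vectors is

$$
\mathrm{TV}(p,p')=\tfrac12\|p-p'\|_1=\max_B\,\big[p(B)-p'(B)\big]=1-\sum_i\min(p_i,p'_i). \tag{1}
$$

All three expressions equal $\sum_i(p_i-p'_i)_+$. For kernels, write $d(P,P')=\max_{s,a}\mathrm{TV}(P(s,a),P'(s,a))$.

### 2.2 Robust Markov Decision Process (RMDP)

A known constraint assigns to each kernel $P$ a nonempty set $\mathcal C(P)$ of kernels. Its perturbation set is $U(P)=\{Q-P:Q\in\mathcal C(P)\}$. Let $P^s$ be the unknown kernel of the simulator. The worst-case value and the error of a policy are

$$
W_P(\pi)=\inf_{Q\in\mathcal C(P)}V_Q^\pi,\qquad
\mathrm{Err}(\pi)=\sup_{\pi'}W_{P^s}(\pi')-W_{P^s}(\pi).
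$$

## 3 Methodology

### 3.1 Method for General Constraints

The algorithm of Li et al. draws $N$ independent next states from each row $P^s(s,a)$ and forms the kernel $\widehat P$ of empirical frequencies. These queries also reveal $r$. It then outputs the policy $\widehat\pi$ of a Nash equilibrium $(\widehat\pi,\widehat\sigma)$ of the zero-sum game with payoff $V^\pi_{\widehat P+\sigma}$, where $\sigma\in U(\widehat P)$.

### 3.2 The Role of the Game

By the definition of an equilibrium, every policy $\pi$ satisfies

$$
W_{\widehat P}(\pi)\le V^\pi_{\widehat P+\widehat\sigma}\le V^{\widehat\pi}_{\widehat P+\widehat\sigma}=W_{\widehat P}(\widehat\pi). \tag{2}
$$

Thus $\widehat\pi$ maximizes $W_{\widehat P}$. We use nothing else about the game.

### 3.3 Theoretical Analysis

**Assumption 1 (Lipschitz perturbations).** There is a constant $\lambda\ge0$ such that, for all kernels $P,P'$ and every $\sigma\in U(P)$, some $\sigma'\in U(P')$ satisfies

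$$
\|\sigma(s,a)-\sigma'(s,a)\|_1\le\lambda\,\|P(s,a)-P'(s,a)\|_1\quad\text{for all }(s,a).
$$

Li et al. require this inequality when $\sigma'$ is the projection of $\sigma$ onto $U(P')$, so their assumption implies ours.

**Theorem 1.** *Let $\epsilon\in(0,H)$ and $\delta\in(0,1)$, and let $\mathcal C$ satisfy Assumption 1. If*

$$
N\ge\frac{2(1+\lambda)^2H^4}{\epsilon^2}\Big(D\ln2+\ln\frac{SA}{\delta}\Big), \tag{3}
$$

*then $\mathrm{Err}(\widehat\pi)\le\epsilon$ with probability at least $1-\delta$.*

Theorem 1 of Li et al. draws the same conclusion from

$$
N\ge\frac{8(1+\lambda)^2H^4D\ln(2/\delta')}{\epsilon^2},\qquad \delta'=\frac{\delta}{4SA}. \tag{4}
$$

Since $D\ln(8SA/\delta)\ge D\ln2+\ln(SA/\delta)$, the threshold in (3) is at most a quarter of that in (4). Their theorem therefore follows with its original constants.

*Proof.*

**Step 1: the worst-case value is Lipschitz.** Fix a policy $\pi$, kernels $P,P'$, and any $Q=P+\sigma\in\mathcal C(P)$. Assumption 1 and the triangle inequality give $Q'=P'+\sigma'\in\mathcal C(P')$ with

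$$
\rho:=d(Q,Q')\le(1+\lambda)\,d(P,P').
$$

Let $L=\min(Q,Q')$ entrywise, so that $w_L\le w_Q$ and $w_L\le w_{Q'}$. By (1), every row of $L$ sums to at least $1-\rho\ge0$. Summing over $x_{H+1},\dots,x_2$ in turn gives $\sum_xw_L(x)\ge(1-\rho)^H\ge1-H\rho$. Since $0\le G\le H$,

$$
V^\pi_{Q'}-V^\pi_Q\le\sum_x\big(w_{Q'}(x)-w_L(x)\big)G(x)\le H\Big(1-\sum_xw_L(x)\Big)\le H^2\rho. \tag{5}
$$

Using $W_{P'}(\pi)\le V^\pi_{Q'}$ and taking the infimum over $Q$, we obtain

$$
W_{P'}(\pi)\le W_P(\pi)+(1+\lambda)H^2\,d(P,P'). \tag{6}
$$

**Step 2: an accurate model gives a good policy.** Put $\Delta=(1+\lambda)H^2d(\widehat P,P^s)$. For every $\pi$, applying (6), (2) and (6) gives

$$
W_{P^s}(\pi)\le W_{\widehat P}(\pi)+\Delta\le W_{\widehat P}(\widehat\pi)+\Delta\le W_{P^s}(\widehat\pi)+2\Delta.
$$

Hence $\mathrm{Err}(\widehat\pi)\le2\Delta$.

**Step 3: the model is accurate.** Put $\eta=\epsilon/(2(1+\lambda)H^2)$. If $\mathrm{Err}(\widehat\pi)>\epsilon$, then $d(\widehat P,P^s)>\eta$. By (1), this means that

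$$
\widehat P(B\mid s,a)-P^s(B\mid s,a)>\eta
$$

for one of at most $SA\,2^D$ triples $(s,a,B)$. For a fixed triple, $\widehat P(B\mid s,a)$ is an average of $N$ independent indicators with mean $P^s(B\mid s,a)$. Such an average exceeds its mean by $\eta$ with probability at most $e^{-2N\eta^2}$ (Hoeffding 1963). The failure probability is thus at most $SA\,2^De^{-2N\eta^2}$, which is at most $\delta$ by (3). $\blacksquare$

**Remark.** Under the original condition (4), no quoted result is needed. A centered indicator $Y$ has variance at most $1/4$, and $e^y\le1+y+y^2$ for $|y|\le1$. As $\eta<1$, this gives $\mathbb E e^{\eta Y}\le e^{\eta^2/4}$. Markov's inequality then bounds the probability for each triple by $e^{-3N\eta^2/4}\le(8SA/\delta)^{-3D/2}\le\delta/(SA\,2^D)$.

## 4 Cases and Extensions

### 4.1 Weaker Constraints

Step 1 used only the following property, with $\kappa=1+\lambda$:

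> For all $P,P'$ and $Q\in\mathcal C(P)$, some $Q'\in\mathcal C(P')$ has $d(Q,Q')\le\kappa\,d(P,P')$.

Theorem 1 holds for every constraint with this property, with $\kappa>0$ in place of $1+\lambda$.

For example, total variation budgets have $\kappa=1$, whether they are imposed row by row or shared among rows. Let $q,p,p'$ be corresponding rows of $Q,P,P'$. Move $q$ along the segment toward $p'$ until its distance from $p'$ is at most $\mathrm{TV}(q,p)$. By the triangle inequality it moves by at most $\mathrm{TV}(p,p')$, and the new row uses no more of the budget than the old one.

### 4.2 Approximate Solvers

Any maximizer of $W_{\widehat P}$ can serve as $\widehat\pi$, even if the game has no equilibrium. If $\widehat\pi$ maximizes $W_{\widehat P}$ only to within $\epsilon'$, Step 2 gains an additive $\epsilon'$, and the conclusion becomes $\mathrm{Err}(\widehat\pi)\le\epsilon+\epsilon'$.

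### 4.3 General Policies and Partial Observability

Suppose the agent sees observations drawn from a known law $\Omega(o\mid s)$ and uses a randomized, history-dependent policy. Include the observations and actions in the path, and multiply $w_Q$ by their conditional probabilities. The new factors are nonnegative, sum to one and do not depend on $Q$, so Step 1 is unchanged. Theorem 1 therefore holds for any fixed class of such policies, provided the simulator can be sampled at each hidden state and action.

## 5 Discussions

**Comparison with the original proof:** Both proofs transfer a perturbation between the true and estimated models, and both control the rows of $\widehat P$. They differ in what they need to do so.

| Task | Li et al. (2022) | This proof |
|---|---|---|
| Handle the adversary | Four auxiliary perturbations and an error-decomposition lemma | One infimum, giving (6) |
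| Compare two environments | A Bellman expansion over occupancy measures, then four sums bounded separately | One display, (5) |
| Control sampling error | A quoted $\ell_1$ concentration inequality | A tail bound for coin tosses |

**Comparison with the simulation lemma:** We know of no other published proof of the theorem. The shortest alternative we know would obtain a bound like (5) from the simulation lemma, which moves the work into that lemma. Its usual proof subtracts two Bellman equations, inserts a cross term, applies Hölder's inequality and solves a recursion. The proof of Lobel and Parr (2024) derives a recursion for the overlap of the state distributions and then decomposes the reward at each time. We take the minimum of the kernels *before* forming path probabilities, so neither intermediate values nor state distributions appear. This loses about a factor of two in (5), which the theorem can afford.

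**Lower bound:** Li et al. ask whether the constraint can raise the lower bound known for ordinary MDPs. With $N$ samples per pair it can, and it can raise it as far as (3).

**Theorem 2.** *Let $\lambda\ge2$, $H\ge4$ and $0<\epsilon\le H/64$. Let $D\ge64\ln(16H)$ be even, and suppose that*

$$
N\le2^{-21}(\lambda-1)^2H^4D/\epsilon^2.
$$

*There is a two-action problem satisfying Assumption 1, also in its projection form, on which every algorithm using $N$ samples per pair has $\mathrm{Err}>\epsilon$ with probability at least $3/8$ for some $P^s$.*

The proof is in Appendix A. In this range, with $\delta=1/3$, we have $\ln(SA/\delta)\le\ln(6DH)=O(D)$, so (3) is optimal up to an absolute constant. The hard constraint is artificial, and particular constraints can admit better bounds. We do not reprove the separate results of Li et al. for pair-wise and total variation constraints.

## 6 Related Work

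The model, the algorithm and the theorem with threshold (4) are due to Li et al. (2022). So is the use of the Lipschitz assumption to transfer a perturbation from one model to another.

Inequality (5) is a version of the simulation lemma of Kearns and Singh (2002). The closest argument to ours is the overlap proof of Lobel and Parr (2024), who point to related reasoning by Jiang, Singh and Tewari (2016). Our bound on $\sum_xw_L(x)$ is the familiar coupling estimate for nearby Markov chains, written without constructing a coupling; see Johndrow and Mattingly (2017) for that method. Step 2 is the standard comparison for plug-in policies (Jiang 2018). The union bound over subsets in Step 3 is the usual route to the $\ell_1$ deviation inequality of Weissman et al. (2003).

Other analyses of RMDPs with a generative model treat rectangular uncertainty sets defined by particular divergences or norms (Yang, Zhang and Zhang 2021; Panaganti and Kalathil 2022; Clavier, Le Pennec and Geist 2023; Yang, Chen and Chi 2026). Several obtain sharper rates for those sets, but they do not cover a general constraint satisfying Assumption 1. Kalyanakrishnan, Shah and Guguloth (2025) give simple proofs for the plug-in method in MDPs without an adversary.

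## 7 Conclusion

The sample complexity theorem for Lipschitz constraints follows from the monotonicity of a product, one infimum and a union bound. The same proof covers weaker constraints, approximate solvers and history-dependent policies. Its rate is optimal in the range of Theorem 2.

## Appendix A: Proof for Theorem 2

Theorem 1 does not use this appendix. We apply Le Cam's method to two mixtures built from a Gilbert–Varshamov packing (see Tsybakov 2009) of the distributions used by Paninski (2008). The random split of the packing is in the spirit of wire-tap coding (Wyner 1975). The chain in Step 2 resembles the tightness example of Lobel and Parr (2024).

Set $\mu=\lambda-1$, $q=64\epsilon/H^2$ and $t=4q/\mu$. The hypotheses give $qH\le1$, $t\le1$ and $Nt^2\le D/32$.

**Step 1: two separated families with similar samples.** By Hoeffding's inequality, a Hamming ball of radius $D/8$ contains at most a fraction $e^{-D/16}$ of $\{\pm1\}^{D/2}$. Greedy selection therefore gives a set $Z$ of $m\ge e^{D/16}$ points at pairwise distance at least $D/8$. For $z\in Z$, define the distribution $p_z=(\mathbf 1+tz,\mathbf 1-tz)/D$ on $D$ points. Then

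$$
\mathrm{TV}(p_z,p_{z'})\ge t/4\quad(z\ne z'),\qquad D\|p_z\|_2^2=1+t^2.
$$

Choose independent uniform signs $\zeta_z$. Cauchy–Schwarz, over both the signs and the $D^N$ sample sequences, gives

$$
\mathbb E\Big\|\frac1m\sum_z\zeta_zp_z^{\otimes N}\Big\|_1
\le\Big(\frac{D^N}{m^2}\sum_z\|p_z\|_2^{2N}\Big)^{1/2}
=\Big(\frac{(1+t^2)^N}{m}\Big)^{1/2}
\le e^{-D/64}\le\gamma:=\frac1{16H}.
$$

Fix signs for which this norm is at most $\gamma$. Let $Z_\pm$ be the two sign classes and put $\alpha=|Z_+|/m$. Taking total mass shows that $|2\alpha-1|\le\gamma$, so both classes are nonempty. Let $\nu_\pm$ be the average of $p_z^{\otimes N}$ over $Z_\pm$. From

$$
\tfrac12(\nu_+-\nu_-)=\big[\alpha\nu_+-(1-\alpha)\nu_-\big]+\big(\tfrac12-\alpha\big)(\nu_++\nu_-)
$$

we obtain $\mathrm{TV}(\nu_+,\nu_-)\le2\gamma$.

**Step 2: the constraint.** Define

$$
f(p)=\min\Big\{q,\ \mu\min_{z\in Z_-}\mathrm{TV}(p,p_z)\Big\}.
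$$

This function is $\mu$-Lipschitz in total variation. It satisfies $f(p_z)=0$ for $z\in Z_-$ and $f(p_z)=q$ for $z\in Z_+$.

Let $\mathcal S_1=\{s_0\}$. Give each layer $2\le h\le H$ exactly $D$ states, three of which are named $b_h,g_h,c_h$. The reward is $1$ at $g_h$, $2\epsilon/(H-1)$ at $c_h$, and $0$ elsewhere. Put $\mathcal C(P)=\{\Phi(P)\}$, where the kernel $\Phi(P)$ sends $s_0$ to $b_2$ under action $a_0$ and to $c_2$ under action $a_1$. For $2\le h<H$, it moves as follows:

- From $(b_h,a)$, it goes to $g_{h+1}$ with probability $f(P(b_h,a))$ and to $b_{h+1}$ otherwise.
- From $g_h$, it goes to $g_{h+1}$.
- From any other state, it goes to $c_{h+1}$.

Each row of $\Phi(P)$ is $\mu$-Lipschitz in $\ell_1$ as a function of the same row of $P$. Hence the unique perturbation $\Phi(P)-P$ satisfies Assumption 1 with constant $\mu+1=\lambda$. Since the perturbation sets are singletons, the projection form holds as well.

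**Step 3: a good policy identifies the family.** Draw a uniform sign. Given that sign, draw the $2(H-2)$ rows $P^s(b_h,a)$, $2\le h<H$, independently and uniformly from the corresponding family $\{p_z:z\in Z_\pm\}$. Make all other rows uniform.

Only the first action affects the value. Action $a_1$ earns $2\epsilon$. Action $a_0$ earns $0$ under the minus sign. Under the plus sign, since $qH\le1$, it earns

$$
\sum_{j=1}^{H-2}\big(1-(1-q)^j\big)\ge\sum_{j=1}^{H-2}\frac{jq}{2}\ge\frac{qH^2}{16}=4\epsilon.
$$

A policy with error at most $\epsilon$ therefore reveals the sign through its first action.

The laws of the full data under the two signs are at total variation distance at most $2(H-2)\cdot2\gamma\le1/4$. Any guess of the sign is thus wrong with probability at least $(1-1/4)/2=3/8$. The algorithm fails with at least this probability on average over $P^s$, and hence for some $P^s$. $\blacksquare$
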